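# Learning Rate Curves of Importance Weight Aware Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance invariant updates are valued for being insensitive to the learning rate. We ask what that dependence can look like: on a fixed stream of examples, which curves can the learned predictor trace as the learning rate η varies? For streams of nonnegative convex losses on which a vector $u$ has total loss at most Λ, the closure of the set of curves is described exactly by

$$\|w(\eta)-u\|^2+\eta\int_\eta^\infty\|w'(\theta)\|^2\,d\theta\le\|u\|^2+2\eta\Lambda\qquad\text{for all }\eta>0.$$

The length of the stream, the importance weights and the scale of the features do not appear. For noiseless squared loss the curves are instead the holomorphic maps from a half plane into a ball. We then give a one pass algorithm that maintains the predictors for all rates in $[a,2a]$ to relative accuracy ε with $O(1/\varepsilon)$ weight vectors. This is optimal, and every grid fixed in advance needs $\Omega(1/\varepsilon^2)$.

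## 1 INTRODUCTION

Karampatziakis and Langford [1] handle an example of importance $h$ by following the gradient flow of its loss for time $\eta h$. One of their main findings is empirical: the result is good over a much wider range of learning rates than with gradient descent.

The theory that followed bounds the performance of one run at a time. Chen and Orabona [2] give regret bounds that improve on those of gradient descent. For the related implicit updates [3], Asi and Duchi [4] prove stability, and Schaipp, Gower and Taylor [5] quantify how slowly the suboptimality bound degrades at large rates. Such bounds do not say whether two nearby rates give similar predictors, or what a grid search may have missed. Work on learning the step size of gradient descent does compare rates, but its bounds grow with the number of iterations [6, 7].

We study the whole map from learning rate to predictor, and determine which maps can occur. One direction is a short computation. The other shows that this computation misses nothing: hinge examples alone can steer the runs at all rates simultaneously to any targets it allows. Worst case questions about streams thereby become questions about one explicit set of curves.

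We use this to settle the cost of trying every learning rate. The analogous problem is well studied for regularization paths [8, 9], where each point solves an optimization problem and can be certified or recomputed. Here the points depend on the order of examples that have already been discarded. Even so, a grid can be refined during the pass, and doing so is quadratically better than any fixed grid.

Section 2 fixes notation and section 3 gives the characterization. Section 4 derives consequences and treats squared loss. Section 5 contains the algorithm and the lower bounds, section 6 covers implicit updates, and section 7 concludes.

## 2 PROBLEM SETTING

A *stream* is a finite sequence of convex losses $f_t:\mathbb R^n\to[0,\infty)$ with importance weights $h_t>0$. The main case is $f_t(w)=\ell(w^\top x_t,y_t)$ with the squared, logistic, exponential, hinge or quantile loss. A *hinge stream* has $f_t(w)=\max(0,y_t-w^\top x_t)$ with $y_t\in\mathbb R$. This is hinge loss with a margin for each example, or the quantile loss of [1] with parameter 1.

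Place the examples end to end on $[0,H]$, where $H=\sum_t h_t$ and example $t$ occupies an interval of length $h_t$. Let $F_s$ be the loss present at time $s$. A *run with rate* $\eta\ge0$ is a Lipschitz path with

$$\dot z(s)\in-\eta\,\partial F_s(z(s))\quad\text{for almost every }s. \tag{1}$$

There is exactly one run from each starting point [10, Theorem 3.1]. Across each interval it performs the importance invariant update. A schedule $\eta_t=\eta\gamma_t$ is covered by absorbing $\gamma_t$ into $h_t$.

For the run from the origin we write

$$w(\eta)=z(H),\qquad L(\eta)=\int_0^H F_s(z(s))\,ds.$$

We call $w$ the *learning rate curve* and $L$ the *running loss*. The running loss is measured during the updates, so it differs from progressive validation loss.

Fix $u\in\mathbb R^d$ and $\Lambda\ge0$, and put

$$R(\eta)^2=\|u\|^2+2\eta\Lambda.$$

A stream in any $\mathbb R^n\supseteq\mathbb R^d$ is *admissible* if $\sum_t h_tf_t(u)\le\Lambda$. A curve $v:(0,\infty)\to\mathbb R^d$ is *attainable* if, on each compact interval, it is a uniform limit of the curves of admissible streams. Attainable pairs $(v,M)$ are defined in the same way from $(w,L)$.

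### 2.1 Two Obstacles

Multiplying the gradient by the weight admits no bound in terms of $R$. Take squared loss and two copies of $x=y=1$, with weights 1 and $h$. Then $u=1$ and $\Lambda=0$, and gradient descent returns $1-(1-\eta)(1-h\eta)$. This is exact at $\eta=1$, and at every other rate it diverges as $h$ grows.

For invariant updates one could add up the perturbations caused by the individual examples. With $G$-Lipschitz losses this gives $\|w(\theta)-w(\eta)\|\le|\theta-\eta|GH$. For $T$ unit weights and the usual rate of order $1/\sqrt T$, that bound calls for order $\sqrt T$ grid points per doubling of the rate. We will see that $T$ need not enter.

## 3 A CHARACTERIZATION OF THE CURVES

We start by adding two copies of the standard variational inequality for gradient flows [10].

**Lemma 1.** *Let $z$ and $\tilde z$ be runs with rates $\eta,\theta\ge0$ and any starting points. For almost every $s$,*

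$$\frac{d}{ds}\|z-\tilde z\|^2\le2(\theta-\eta)\big(F_s(z)-F_s(\tilde z)\big). \tag{2}$$

*Proof.* By (1) and convexity, $\langle\dot z,z-\tilde z\rangle\le\eta(F_s(\tilde z)-F_s(z))$ and $\langle\dot{\tilde z},\tilde z-z\rangle\le\theta(F_s(z)-F_s(\tilde z))$. Add these and multiply by two. ∎

Our main theorem says that the outputs obey no constraint beyond this one.

**Theorem 1.** *Every admissible stream satisfies, for all $\eta,\theta>0$,*

$$\|w(\eta)-w(\theta)\|^2\le2(\theta-\eta)\big(L(\eta)-L(\theta)\big), \tag{3}$$

$$\|w(\eta)-u\|^2+2\eta L(\eta)\le R(\eta)^2. \tag{4}$$

*Conversely, let $v:(0,\infty)\to\mathbb R^d$ and $M:(0,\infty)\to[0,\infty)$ be continuous and satisfy (3) and (4) in place of $w$ and $L$. Then $(v,M)$ is attainable by hinge streams.*

Integrating (2) gives (3). It also gives (4), because the constant path $u$ is a run with rate zero. The converse is proved in appendix A. Eliminating the running loss yields a statement about predictors alone.

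**Theorem 2.** *A curve $v$ is attainable if and only if it is locally absolutely continuous and*

$$\|v(\eta)-u\|^2+\eta\int_\eta^\infty\|v'(\theta)\|^2\,d\theta\le R(\eta)^2\qquad\text{for all }\eta>0. \tag{5}$$

*Every such curve is attainable by hinge streams.*

*Proof.* Let $\eta=\theta_0<\dots<\theta_N$. For an admissible stream, (3) and $L\ge0$ give

$$\sum_{j=1}^N\frac{\|w(\theta_j)-w(\theta_{j-1})\|^2}{\theta_j-\theta_{j-1}}\le2\big(L(\eta)-L(\theta_N)\big)\le 2L(\eta). \tag{6}$$

By (4) the sum is at most $(R(\eta)^2-\|w(\eta)-u\|^2)/\eta$, and this bound passes to pointwise limits. By F. Riesz's criterion, a curve whose sums over all partitions are at most $C$ is absolutely continuous with $\int\|v'\|^2\le C$. This proves (5).

Conversely, put $M(\eta)=\frac12\int_\eta^\infty\|v'\|^2$. Then (3) is the Cauchy–Schwarz inequality and (4) is (5), so Theorem 1 applies. ∎

For a single example, changing η only rescales time, and the necessity of (5) follows from classical energy estimates [10]. On a stream, different rates follow different trajectories.

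## 4 PROPERTIES OF THE CURVES

### 4.1 Sensitivity

Inequality (3) shows that the running loss never increases with the learning rate. Together with (4) it gives

$$\|w((1+\sigma)\eta)-w(\eta)\|\le\sqrt\sigma\,R(\eta)\qquad(\sigma>0). \tag{7}$$

Movement of this size is possible only near a few rates. By (5) and Cauchy–Schwarz, the *length* of the curve over $[\eta,2\eta]$ is at most $R(\eta)$.

Neither constant can be improved. Let $\Lambda=0$, $\|u\|=1$ and $\sigma\le1$. Let $v$ equal $u$ up to η, move a distance $\sqrt\sigma$ linearly over $[\eta,(1+\sigma)\eta]$, and then stay constant. At the rate $(1+\lambda\sigma)\eta$ with $0\le\lambda\le1$, the left side of (5) is $1-\lambda+\lambda\sigma\le1$. It is also at most 1 outside this interval, so $v$ is attainable.

### 4.2 Noisy Data

On noisy streams Λ grows with $T$, but for independent examples it can be removed. Suppose the $f_t$ are i.i.d. and $G$-Lipschitz, the $h_t$ are fixed, and $u$ minimizes the finite risk $\mathbb Ef_t$. Put $\bar\Lambda=\sum_t h_t\mathbb Ef_t(u)$.

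A run arrives at example $t$ at a point independent of $f_t$. With rate θ, its loss on that example then falls at speed at most $\theta G^2$. Hence $\mathbb EL(\theta)\ge\bar\Lambda-\frac12\theta G^2\sum_t h_t^2$. Inequality (4) gives $\mathbb EL(\eta)\le\bar\Lambda+\|u\|^2/(2\eta)$. Therefore

$$\mathbb E\big[2\eta(L(\eta)-L(2\eta))\big]\le\|u\|^2+2\eta^2G^2\sum_t h_t^2. \tag{8}$$

By (6), the quantity in brackets bounds the squared length of the curve over $[\eta,2\eta]$. For all rates up to the usual choice $\|u\|/(G\sqrt{\sum_t h_t^2})$, its expectation is at most $3\|u\|^2$, whatever the noise level.

### 4.3 Squared Loss

For $\ell(p,y)=\frac12(p-y)^2$ the curves are much more rigid.

**Theorem 3.** *For an admissible squared loss stream, $w$ extends to an entire function, and*

$$\|w(\eta)-u\|^2\le\|u\|^2+\Lambda|\eta|^2/\operatorname{Re}\eta\qquad(\operatorname{Re}\eta>0). \tag{9}$$

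*When $\Lambda=0$, a curve $v$ is attainable by squared loss streams if and only if it extends holomorphically to $\operatorname{Re}\eta>0$ with $\|v-u\|\le\|u\|$ there.*

Appendix B has the proof. The converse is in the spirit of Potapov's multiplicative representation of contractive analytic matrix functions [11]. Here the only factors available are real rank one updates.

It follows that a few runs determine the others. The Bernstein ellipse of $[a,2a]$ with parameter 4 lies in the disc $|\eta|^2<3a\operatorname{Re}\eta$, where (9) gives $\|w-u\|^2\le\frac32R(a)^2$. For an analytic function bounded by $C$ in this ellipse, Chebyshev interpolation of degree $m$ has error at most $\frac43C4^{-m}$ [12, Theorem 8.2]. Applying this in each unit direction, $m+1$ runs recover the curve on $[a,2a]$ to within $2\cdot4^{-m}R(a)$.

## 5 ALL LEARNING RATES IN ONE PASS

By (7), a grid of ratio $1+\varepsilon^2$ has error at most $\varepsilon R$. The length bound suggests that $1/\varepsilon$ points per doubling should be enough. However, their positions depend on the stream, and a run added late has missed the earlier examples. We start such a run by interpolation, before the interpolation has become inaccurate.

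The algorithm keeps a partition of $[a,2a]$ into cells, with a run $z_\alpha$ of rate α at each endpoint α. For a cell $I=[\alpha,\beta]$ created at time $s_I$, define

$$E_I=\frac{\|z_\alpha-z_\beta\|^2}{\beta-\alpha},\qquad C_I(s)=2\int_{s_I}^s\big(F_r(z_\alpha)-F_r(z_\beta)\big)dr-E_I(s)+E_I(s_I).$$

The counter $C_I$ is the accumulated slack in (2), divided by $|I|$. It starts at zero and is continuous and nondecreasing.

> **Algorithm 1** (parameters $m$ and Δ)
>
> 1. Divide $[a,2a]$ into $m$ equal cells and start all runs at the origin.
> 2. Advance all runs through the stream.
> 3. Whenever some $C_I$ reaches Δ, replace $I=[\alpha,\beta]$ by its two halves. Start the run for the midpoint at $(z_\alpha+z_\beta)/2$.
> 4. For a query η, return the piecewise linear interpolant $\hat w(\eta)$ of the current runs.

A split may occur partway through an example. Invariance makes this harmless, since cutting the weight in two does not alter the existing runs. For a linear model the extra work is scalar: an integral of the loss for each run, and a root search for each split. Adaptive bisection for functions of finite energy goes back to Birman and Solomyak [13]. Here the function keeps changing and cannot be evaluated at the new point.

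**Theorem 4.** *At all times and for all $\eta\in[a,2a]$, the squared distance from $\hat w(\eta)$ to the true run with rate η is at most $a\Delta/(2m)$. The number of splits is at most $2(L(a)-L(2a))/\Delta$.*

*In particular, given $\bar R\ge R(a)$, the choices $m=\lceil1/\varepsilon\rceil$ and $\Delta=2\varepsilon\bar R^2/a$ give error at most $\varepsilon\bar R$ with at most $\frac3{2\varepsilon}+2$ runs.*

*Proof.* Let $\eta=(1-\lambda)\alpha+\lambda\beta$ lie in the current cell $I=[\alpha,\beta]$, and let $z$ be its true run from the origin. Then

$$\|z-\hat w(\eta)\|^2=(1-\lambda)\|z-z_\alpha\|^2+\lambda\|z-z_\beta\|^2-\lambda(1-\lambda)|I|E_I.$$

Apply Lemma 1 to the first two terms, using $\eta-\alpha=\lambda|I|$ and $\beta-\eta=(1-\lambda)|I|$. The unknown value $F_s(z)$ cancels, which leaves

$$\frac d{ds}\|z-\hat w(\eta)\|^2\le\lambda(1-\lambda)|I|\,\dot C_I.$$

So the squared error grows by at most $|I|\Delta/4$ during the life of $I$. A split does not change $\hat w$. The successive cells containing η have total length at most $2a/m$, which proves the error bound.

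A split also preserves the sum $E$ of the $E_I$ over the current cells. At each time, the integrands in the counters telescope to $F_s(z_a)-F_s(z_{2a})$. Freeze each counter when its cell is split, and sum over all cells created by time $s$:

$$\sum_I C_I=2\int_0^s\big(F_r(z_a)-F_r(z_{2a})\big)dr-E(s).$$

Each split cell contributes Δ on the left, and the other terms are nonnegative. The right side never exceeds $2L(a)$, so there are finitely many splits. Taking $s=H$ gives the stated count. The last claim follows from $2aL(a)\le\bar R^2$. ∎

In the setting of (8), taking $\bar R^2$ to be its right side gives the same error bound, and the same number of runs in expectation. A range $[a,b]$ is covered by $\lceil\log_2(b/a)\rceil$ copies of the algorithm.

### 5.1 Lower Bounds

A *grid method* fixes $m$ rates in advance. It is given $u$ and the final values of $w$ and $L$ at those rates, and estimates $w$ on $[a,b]$ by an arbitrary rule.

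**Theorem 5.** *Let $\|u\|=1$, $\Lambda=0$, $0<\varepsilon\le1/20$ and $\rho=\ln(b/a)$.*

*(a) A grid method with error at most ε on all admissible hinge streams has $m\ge\rho/(25\varepsilon^2)-1$.*

*(b) There is an admissible hinge stream for which every subspace within distance ε of all $w(\eta)$, $\eta\in[a,b]$, has dimension at least $\frac34\lfloor\rho/(20\varepsilon)\rfloor-1$.*

*(c) A grid method with error at most ε on all admissible squared loss streams has $m\ge\frac2{\pi^2}\rho\ln(1/\varepsilon)$.*

The proof is in appendix C. Part (b) applies to any method that answers with linear combinations of stored vectors, even one that makes many passes. For $b\ge2a$ and small ε, the upper and lower bounds match.

| Losses | Method | Weight vectors needed |
|---|---|---|
| Convex | Fixed grid | $\Theta(\rho/\varepsilon^2)$ |
| Convex | Adaptive (attained by Algorithm 1) | $\Theta(\rho/\varepsilon)$ |
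| Squared | Fixed grid | $\Theta(\rho\log(1/\varepsilon))$ |

## 6 IMPLICIT UPDATES

An implicit update satisfies $z^+-z\in-\eta h\,\partial f(z^+)$. For two such updates with rates η and θ,

$$\begin{aligned}\|z^+-\tilde z^+\|^2-\|z-\tilde z\|^2&\le2\langle z^+-\tilde z^+,(z^+-z)-(\tilde z^+-\tilde z)\rangle\\&\le2(\theta-\eta)h\big(f(z^+)-f(\tilde z^+)\big).\end{aligned}$$

So (3) and (4) hold with $L$ equal to the weighted sum of the losses after each update. On hinge streams the implicit and invariant updates coincide [1]. Hence Theorem 2 holds unchanged for implicit updates, and the two rules have the same attainable curves. Algorithm 1 does not transfer as it stands, because it cuts examples in two.

## 7 CONCLUSIONS

Over convex streams, the dependence of importance invariant updates on the learning rate is described by a single energy inequality. The curve can move abruptly, but only near a few rates, and the running loss reveals those rates in time to follow them within one pass.

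The converse results use long streams whose dimension grows with the accuracy. We have not characterized the curves in a fixed dimension, for logistic loss, or for hinge loss with all margins equal to one. We have not tested Algorithm 1 empirically.

# APPENDIX

## A PROOF OF THE CHARACTERIZATION

We prove the converse in Theorem 1, beginning with finitely many rates and slightly separated starting points.

**Lemma 2.** *Let $(v,M)$ be as in Theorem 1, let $0<\eta_1<\dots<\eta_k$, and let $\delta>0$. There are an admissible hinge stream and runs $z_i$ with rates $\eta_i$ such that each $z_i$ starts at a point of norm δ orthogonal to $u$, ends within $2\delta$ of $v(\eta_i)$, and has running loss within δ of $M(\eta_i)$.*

We first give the runs the right mutual distances and losses, and then rotate them into place. Interpolating squared distances in extra dimensions is a device from discrete geometry [14], and Gram matrices play a related role in performance estimation [15]. Rotation by repeated projection is the Zeno effect [16].

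### A.1 Prescribing Distances and Losses

Work in $\mathbb R^{d+3k}$, with orthonormal vectors $e_1,\dots,e_k$ orthogonal to $\mathbb R^d$. Put $z_0=u$ and $\eta_0=0$. Describe a configuration $z_0,\dots,z_k$ by its squared distances $D_{ij}=\|z_i-z_j\|^2$ for $j<i$. These are in linear bijection with the Gram matrix $\Gamma_{ij}=\langle z_i-u,z_j-u\rangle$, $1\le i,j\le k$. The points are affinely independent exactly when Γ is positive definite, so the corresponding $D$ form an open convex set $\mathcal D$.

When $D\in\mathcal D$, any values $c_0,\dots,c_k$ are taken at these points by a unique affine function $q$ whose gradient $g$ lies in the span of the $z_i-u$. It satisfies

$$\|g\|^2=\sum_{i,j\ge1}(c_i-c_0)(\Gamma^{-1})_{ij}(c_j-c_0). \tag{10}$$

The loss $\max(0,q)$ is a hinge example. On it, runs with $q\le0$ stay still and incur no loss. If the weight is large enough, runs with $q>0$ and positive rate are projected onto $\{q=0\}$. A projection over distance $r$ at rate η costs running loss $r^2/(2\eta)$.

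For $i\ge1$, choose starting points, goals and target losses

$$p_i=\delta e_i,\qquad p_i'=v(\eta_i)+\tfrac\delta2e_i,\qquad m_i=M(\eta_i)+\min\Big(\frac\delta2,\frac{\delta^2}{4\eta_k}\Big).$$

Set $p_0=p'_0=u$ and $m_0=\Lambda$. The squared distances $P$ of the $p_i$ and $Q$ of the $p_i'$ both lie in $\mathcal D$. For $j<i$ define

$$S_{ij}=P_{ij}-Q_{ij}+2(\eta_i-\eta_j)(m_j-m_i).$$

Inequality (3) gives $S_{ij}\ge3\delta^2/2$ for $j\ge1$, and (4) gives $S_{i0}\ge\delta^2/4$. So every $S_{ij}$ is positive.

Fix a compact neighborhood $K\subset\mathcal D$ of the segment from $P$ to $Q$. The estimates below are for $\tau\to0$, and by (10) they are uniform over configurations with $D\in K$. We use two kinds of example, each built from the current configuration.

**Charging.** Take $q(z_i)=\tau m_i$ for all $i$, with weight 1. Then $g=O(\tau)$. Since $m_i>0$ for $i\ge1$, for small τ these runs stay in $\{q>0\}$. Each moves by $-\eta_ig$ and incurs loss $\tau m_i+O(\tau^2)$. The loss of $u$ is exactly $\tau\Lambda$. As $\langle g,z_i-z_j\rangle=\tau(m_i-m_j)$, each $D_{ij}$ changes by

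$$2\tau(\eta_i-\eta_j)(m_j-m_i)+O(\tau^2).$$

**Folding a pair $j<i$.** Take $q(z_j)=-1$, $q(z_i)=c$, and $q=0$ at the other points. Let $g_0$ be the gradient obtained for $c=0$. By (10) its norm is bounded above and away from zero. Set $c=\tau S_{ij}\|g_0\|^2/2$, so that $g=g_0+O(\tau)$, and use a weight large enough to project.

Only $z_i$ moves, by $-cg/\|g\|^2$. It incurs loss $O(\tau^2)$, and the other points, including $u$, incur none. Its squared distance to each other point $z_l$ changes by

$$\frac{2c\,q(z_l)-c^2}{\|g\|^2}.$$

This is $-\tau S_{ij}+O(\tau^2)$ for $l=j$, and $O(\tau^2)$ otherwise.

A *block* is one charging example followed by one fold for each pair. By the definition of $S_{ij}$, a block changes $D$ by $\tau(Q-P)+O(\tau^2)$.

Start at the $p_i$ and apply $N$ blocks with $\tau=1/N$. By induction, $D$ stays within $O(1/N)$ of the segment, also in the middle of a block, and so stays in $K$ when $N$ is large. At the end $D=Q+O(1/N)$. Run $i$ has incurred loss $m_i+O(1/N)$, and $u$ has incurred exactly Λ.

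### A.2 Rotating into Place

Let $A$ and $A'$ have columns $z_i-u$ and $p_i'-u$, with Gram matrices Γ and Γ′. The map

$$U=A'\,\Gamma'^{-1/2}\,\Gamma^{-1/2}A^\top$$

is an isometry from the range of $A$ onto that of $A'$. Moreover $UA=A'\Gamma'^{-1/2}\Gamma^{1/2}\to A'$ as $N\to\infty$. It therefore suffices to implement $U$ approximately at negligible loss.

Suppose first that the two ranges are orthogonal, and let $b_1,\dots,b_k$ be an orthonormal basis of the first. For each $l$, project in turn onto the hyperplanes through $u$ with normals

$$-\sin\Big(\frac{j\pi}{2J}\Big)b_l+\cos\Big(\frac{j\pi}{2J}\Big)Ub_l,\qquad j=1,\dots,J.$$

Relative to $u$, these projections send $b_l$ to $\cos^J(\pi/2J)\,Ub_l$ and fix everything orthogonal to $b_l$ and $Ub_l$. Altogether they act on the range of $A$ as $\cos^J(\pi/2J)\,U$, which tends to $U$ as $J\to\infty$. In general, apply this twice, passing through a $k$-dimensional subspace orthogonal to both ranges.

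Each projection is performed by two hinge examples $\max(0,\pm q)$ of large weight with $q(u)=0$, so $u$ incurs no loss. By Pythagoras, the squared lengths of the moves of $z_i$ sum to the total decrease in $\|z_i-u\|^2$. This tends to zero as $J\to\infty$, and so does the added running loss. Taking $N$ and then $J$ large proves Lemma 2. ∎

### A.3 Passing to All Rates

Given $[a,b]$, take equally spaced rates with spacing $\gamma\le a/2$, with $\eta_2=a$ and $\eta_{k-1}=b$. Apply Lemma 2, and let $z_j$ and $L_j$ be the endpoints and losses of its runs. Let $w$ and $L$ describe the runs from the origin on the same stream. Lemma 1 gives

$$0\le\|w(\eta)-z_j\|^2\le\delta^2+2(\eta-\eta_j)(L_j-L(\eta)).$$

Comparing run $j$ with $u$ gives $L_j\le\Lambda+(\|u\|^2+\delta^2)/a$. For $\eta\in[\eta_i,\eta_{i+1}]\subseteq[a,b]$, the choices $j=i-1$ and $j=i+2$ yield

$$\|w(\eta)-z_{i-1}\|^2\le\delta^2+4\gamma L_{i-1}, \tag{11}$$

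$$L_{i+2}-\frac{\delta^2}{2\gamma}\le L(\eta)\le L_{i-1}+\frac{\delta^2}{2\gamma}.$$

Both $v$ and $M$ are uniformly continuous on $[a/2,2b]$. Choosing γ small and then δ small makes $(w,L)$ uniformly as close to $(v,M)$ on $[a,b]$ as desired. This proves Theorem 1. ∎

## B PROOF FOR SQUARED LOSS

We prove Theorem 3. An example with $x\ne0$ acts by

$$z\mapsto z-\frac{z^\top x-y}{\|x\|^2}\big(1-e^{-\eta h\|x\|^2}\big)x.$$

This is entire in η, and it solves $\dot z=-\eta(z^\top x-y)x$ for complex η as well. Put $p=(z-u)^\top x$ and $r=u^\top x-y$. For $\operatorname{Re}\eta>0$,

$$\frac d{ds}\|z-u\|^2=-2\operatorname{Re}(\eta)|p|^2-2r\operatorname{Re}(\eta\bar p)\le\frac{|\eta|^2}{\operatorname{Re}\eta}\cdot\frac{r^2}2.$$

Integration gives (9).

Now let $\Lambda=0$. If $v$ is attainable, take curves converging to it on an increasing sequence of intervals and project them onto $\mathbb R^d$. By (9) and Montel's theorem, a subsequence converges on the half plane to the required extension.

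For the converse we use the necessity of Pick's condition [17]. If $v$ is holomorphic on the right half plane, real on the real axis, and satisfies $\|v-u\|\le\|u\|$, then for positive $\eta_1,\dots,\eta_k$ the matrix

$$\Pi_{ij}=\frac{\|u\|^2-\langle v(\eta_i)-u,\,v(\eta_j)-u\rangle}{\eta_i+\eta_j}$$

is positive semidefinite.

Follow appendix A with $p_i=\delta e_i$ and $p'_i=v(\eta_i)+\delta e_i$. Going from the first configuration to the second changes $\Gamma_{ij}$ by $-(\eta_i+\eta_j)\Pi_{ij}$. Write Π as a sum of $k$ matrices $cc^\top$. For each of them, present the loss $\frac12q^2$ with weight τ, where $q(u)=0$ and $q(z_i)=c_i$. Run $i$ moves by $-\tau\eta_ic_ig+O(\tau^2)$, so $\Gamma_{ij}$ changes by

$$-\tau(\eta_i+\eta_j)c_ic_j+O(\tau^2).$$

These $k$ examples therefore form a block that changes $D$ by $\tau(Q-P)+O(\tau^2)$, and $N$ blocks reach $Q+O(1/N)$ as before. Each projection in section A.2 is the limit of an example $\frac12q^2$ with $q(u)=0$ as its weight grows. All of these examples have zero loss at $u$. Finally, (11) passes from the finitely many rates to the whole interval. ∎

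## C PROOF OF THE LOWER BOUNDS

We prove Theorem 5. Below, $e,e_0,e_1,\dots$ are orthonormal and orthogonal to $u$, with $d$ enlarged as needed. A *tent* of height $c$ on an interval is zero outside it, equals $c$ at the midpoint, and is linear on each half. On $[\alpha,(1+\sigma)\alpha]$ its squared derivative has integral $4c^2/(\sigma\alpha)$.

**Lemma 3.** *Let a grid method use the rates $\eta_1,\dots,\eta_m$, and let $v$ be attainable by hinge streams or by squared loss streams. Suppose that $u,v(\eta_1),\dots,v(\eta_m)$ are linearly independent, and that $v(\eta_*)$ is at distance more than ε from their span for some $\eta_*\in[a,b]$. Then the method errs by more than ε on an admissible stream of the same kind.*

*Proof.* By linear independence, the distance to the span is continuous under perturbation of the vectors. So for a stream approximating $v$ closely enough, $w(\eta_*)$ is at distance more than ε from $V=\operatorname{span}\{u,w(\eta_1),\dots,w(\eta_m)\}$.

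Reflect every feature vector through $V$. This reflects every run, and so preserves $u$, $L$ and each $w(\eta_i)$ exactly. It moves $w(\eta_*)$ by more than $2\varepsilon$. The method gives the same answer on both streams, so it fails on one of them. ∎

**Part (a).** Put $\sigma=25\varepsilon^2\le1$ and suppose $m+1<\rho/\sigma$. Then some interval $[\alpha,(1+\sigma)\alpha]\subseteq[a,b]$ has no grid point in its interior. Let $v-u$ be a tent on it in direction $e$, of height $c=\sqrt\sigma/4>\varepsilon$. The left side of (5) is at most

$$c^2+4c^2(1+\sigma)/\sigma\le9/16.$$

For each $i$, add a tent in direction $e_i$ that is centered at $\eta_i$ and vanishes at the other grid points. If these tents are low enough, (5) still holds. Theorem 2 and Lemma 3 now apply, with $\eta_*$ the peak of the first tent.

**Part (b).** Put $\sigma=20\varepsilon\le1$, $c=4\varepsilon$, $N=\lfloor\rho/\sigma\rfloor$ and $\alpha_j=a(1+\sigma)^j$, so that $\alpha_N\le b$. For $0\le j<N$, let $v-u$ be a tent of height $c$ in direction $e_j$ on $[\alpha_j,\alpha_{j+1}]$. Summing a geometric series bounds the left side of (5) by

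$$c^2+4c^2(1+\sigma)^2/\sigma^2\le17/25.$$

By Theorem 2, some admissible hinge stream has its curve within ε of $v$ on $[a,b]$. If a subspace $V$ is within ε of that curve, then $V+\mathbb Ru$ is within $2\varepsilon=c/2$ of each $ce_j$. The orthogonal projection of each $e_j$ onto $V+\mathbb Ru$ thus has squared norm at least $3/4$. Taking the trace of the projection gives $\dim V+1\ge3N/4$.

**Part (c).** Let $B(\eta)=\prod_i\frac{\eta-\eta_i}{\eta+\eta_i}$, and let $B_i$ be the same product without factor $i$. Each factor has modulus at most 1 on the right half plane, and

$$\int_0^\infty\ln\Big|\frac{\eta-\eta_i}{\eta+\eta_i}\Big|\,\frac{d\eta}\eta=-4\sum_{j\text{ odd}}\frac1{j^2}=-\frac{\pi^2}2.$$

So the average of $\ln|B|$ over $[a,b]$ with respect to $d\eta/\eta$ is at least $-m\pi^2/(2\rho)$. If $m<\frac2{\pi^2}\rho\ln(1/\varepsilon)$, then $|B(\eta_*)|>\varepsilon$ for some $\eta_*\in[a,b]$. By Theorem 3, for $0<\delta<1$ the curve

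$$v=u+(1-\delta)Be+\frac\delta m\sum_iB_ie_i$$

is attainable by squared loss streams. For small δ it meets the hypotheses of Lemma 3. ∎
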